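# EXPONENTIAL ITERATION COUNTS FOR A PRIMAL-DUAL TRUST-REGION ALGORITHM

Claude

*Autonomous unpublished manuscript*

**Abstract.** The interior method of Gertz and Gill minimizes a primal-dual merit function by a trust-region iteration with backtracking. Its convergence theory does not bound the number of iterations needed for a given barrier parameter $\mu$. We show that the worst case is $e^{\Theta(1/\mu)}$ when the initial merit value and the level sets are bounded. Throughout, the constraints are inequalities, and the algorithm uses its published constants, exact arithmetic and exact trust-region steps.

The lower bound holds for all small $\mu$, from suitably placed starting points far from the boundary, on one fixed problem in two variables. This problem has a strongly convex quadratic objective, one cubic constraint and a unique, nondegenerate KKT point. Exponential counts also occur on a $\mu$-dependent family of smooth convex problems and, on a second fixed problem, for the complete two-level method with any prescribed sequence of barrier parameters. Under the Mangasarian–Fromovitz condition, one additional test for resetting the multipliers gives an $O(\mu^{-5})$ bound, provided the radius is enlarged whenever this is permitted.

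**Key words.** nonlinear optimization – interior methods – primal-dual methods – trust-region methods – worst-case complexity

## 1. Introduction

We study the cost of an interior method for the problem

$$\underset{x\in\mathbb R^n}{\text{minimize}}\ \ f(x)\qquad\text{subject to}\quad c_i(x)\ge0,\quad i=1,\dots,m.$$

For each value of a parameter $\mu>0$, Gertz and Gill [5] apply a trust-region method to the merit function of Forsgren and Gill [4]. A rejected step is shortened by a line search, and the multipliers are then reset. They prove that this inner iteration converges.

The proof uses the merit function to keep the constraint values away from zero [5, Lemma 4.2]. The resulting margin is only $e^{-O(1/\mu)}$. One might expect a finer analysis to remove this exponential, at least for regular problems. We show that this is impossible, even for

$$\underset{x=(u,w)}{\text{minimize}}\ \ \tfrac12(u-4)^2+\tfrac12w^2\qquad\text{subject to}\quad w-u^3\ge0. \tag{1.1}$$

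The constraint gradient in (1.1) has norm at least one everywhere. The KKT conditions reduce to $w=u^3$ and $3u^5+u=4$, so the only KKT point is $(1,1)$. Its multiplier is $1$, and the Hessian of the Lagrangian there is $\operatorname{diag}(7,1)$.

The slow runs have three stages:

- A successful step ends very close to the boundary.
- The next line search collapses the radius, and the reset produces a huge multiplier $y$.
- The trust region almost freezes $y$, and $c(x)y$ settles near $2\mu$ instead of $\mu$. The model then predicts a decrease from negative curvature that does not materialize. Each step is good enough to be accepted but too poor to enlarge the radius, so no further reset occurs.

Section 2 states the algorithm. Section 3 shows that the last two stages can occur near any inflection point of a planar boundary at which $\nabla f$ and $\nabla c$ are independent. For small $\mu$, a suitable point with constraint value $d\le\mu^4$ then costs at least a constant multiple of $\mu d^{-1/3}$ iterations. Section 4 derives exponential lower bounds for (1.1), for the outer iteration and for convex problems. Section 5 proves the matching upper bound and analyzes a safeguard that makes the count polynomial.

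These are worst-case results. The starting points are specially placed, and nothing is claimed about typical ones.

### *1.1. Related work*

The closest work is that of Hinder and Ye [7]. They observe that the usual convergence proofs for barrier methods imply only bounds exponential in $1/\mu$, and they show that gradient descent with a fixed step can be this slow. They attribute the exponential to the analysis rather than to methods with adaptive steps, and they give an adaptive method that finds an approximate Fritz John point in $O(\mu^{-7/4})$ iterations. Polynomial bounds for linear and bound constraints appear in [6,10].

Our examples show that an adaptive second-derivative method can itself be exponential. We know of no earlier example of this behavior on a fixed nondegenerate problem.

The exponential bounds of Allamigeon, Benchimol, Gaubert and Joswig [1] and of Jarre [8] require growing dimension. The example of Wächter and Biegler [11] concerns methods that fail to reach feasibility, whereas all our iterates are strictly feasible.

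Two ideas below are borrowed. Theorem 4.3 builds a function along the iterates, in the manner of Cartis, Gould and Toint [2]. Keeping $y_i$ within a fixed factor of $\mu/c_i$, as in Theorem 5.2, is a familiar type of safeguard [3,12].

### *1.2. Notation*

The Jacobian of $c$ is $J$, and $\|\cdot\|$ is the two-norm. The subscript $j$ denotes an iteration and is omitted when only one iteration is discussed. The symbols $O$, $\Theta$ and $o$ refer to $\mu\to0$. They are uniform in all quantities allowed by the stated hypotheses.

## 2. The trust-region algorithm

For $v=(x,y)$ with $c(x)>0$ and $y>0$, define

$$\pi_i=\mu/c_i,\qquad t_i=c_iy_i/\mu,\qquad W=\operatorname{diag}(c_i/y_i),\qquad H=\nabla^2f-\sum_iy_i\nabla^2c_i .$$

The merit function is

$$\mathcal M(v)=f(x)-\mu\sum_i\ln c_i(x)+\mu\sum_i(t_i-1-\ln t_i),$$

with $\mathcal M=+\infty$ at all other points. The last sum is nonnegative and vanishes when $y=\pi$. The gradient of $\mathcal M$, the model Hessian and the trust-region matrix are

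$$g=\begin{pmatrix}\nabla f-J^T(2\pi-y)\\ W(y-\pi)\end{pmatrix},\qquad B=\begin{pmatrix}H+2J^TW^{-1}J&J^T\\ J&W\end{pmatrix},\qquad T=\begin{pmatrix}I&0\\0&W\end{pmatrix}.$$

For a step $s=(\Delta x,\Delta y)$, write $\|s\|_T=(s^TTs)^{1/2}$ and $\Delta\mathcal M(s)=\mathcal M(v+s)-\mathcal M(v)$. Also define

$$\mathcal Q(s)=g^Ts+\tfrac12s^TBs,\qquad q(s)=g^Ts+\tfrac12\min(0,s^TBs),\qquad \rho(s)=\Delta\mathcal M(s)/q(s).$$

The residual $F^\mu(v)$ consists of the vector $\nabla f-J^Ty$ and the numbers $c_iy_i-\mu$.

**Algorithm 2.1.** Given $v_0$, set $\delta_0=1$. While $\|F^\mu(v_j)\|_\infty>\mu$:

1. Compute a global minimizer $s_j$ of $\mathcal Q(s)$ subject to $\|s\|_T\le\delta_j$.
2. If $\rho(s_j)\ge\frac1{10}$, the iteration is *successful*, and $v_{j+1}=v_j+s_j$. If also $\rho(s_j)\ge\frac14$, choose $\delta_{j+1}\in[\delta_j,\max(\delta_j,2\|s_j\|_T)]$. Otherwise keep $\delta_{j+1}=\delta_j$.
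3. If $\rho(s_j)<\frac1{10}$, let $\alpha$ be the largest of $\frac12,\frac14,\dots$ with $\rho(\alpha s_j)\ge\frac1{10}$. Set $x_{j+1}=x_j+\alpha\Delta x_j$, $y_{j+1}=\pi(x_{j+1})$ and $\delta_{j+1}=\|\alpha s_j\|_T$.

This is Algorithm 3.1 of [5], with the scaling proposed in Section 2 of that paper, the constants of its Section 6.5, and exact steps. Unless stated otherwise, our results hold for every choice of radius in step 2.

We use the standard characterization of a trust-region step [9; 5, Theorem 2.1]. There is a $\sigma\ge0$ such that

$$(B+\sigma T)s=-g,\qquad B+\sigma T\succeq0,\qquad \sigma(\delta-\|s\|_T)=0. \tag{2.1}$$

It is convenient to measure changes in $c$ and $y$ in relative terms. For $m=1$, put

$$\xi=\frac{\nabla c^T\Delta x}{c},\qquad \chi=\frac{c(x+\Delta x)-c}{c},\qquad \omega=\chi-\xi,\qquad \zeta=\frac{\Delta y}{y},\qquad e=2-t .$$

Then $\|s\|_T^2=\|\Delta x\|^2+\mu t\zeta^2$, and the value of $t$ at $v+s$ is $t_+=t(1+\chi)(1+\zeta)$. Substitution gives

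$$g^Ts=\nabla f^T\Delta x-\mu e\xi+\mu(t-1)\zeta, \tag{2.2}$$

$$s^TBs=\Delta x^TH\Delta x+\mu t\big(\xi^2+(\xi+\zeta)^2\big), \tag{2.3}$$

$$\Delta\mathcal M(s)=f(x+\Delta x)-f(x)+\mu\big(t_+-t-2\ln(1+\chi)-\ln(1+\zeta)\big). \tag{2.4}$$

With $\phi(z)=z-\ln(1+z)\ge0$, it follows that

$$\Delta\mathcal M(s)-g^Ts=O(\|\Delta x\|^2)+\mu\big(-e\omega+t\chi\zeta+2\phi(\chi)+\phi(\zeta)\big). \tag{2.5}$$

For $m>1$, the terms containing $\mu$ are summed over the constraints. For $m=1$, the two block rows of the linear system in (2.1) read

$$(H+\sigma I)\Delta x+\nabla f+y\,(2\xi+\zeta-e/t)\nabla c=0, \tag{2.6}$$

$$\xi+(1+\sigma)\zeta=(1-t)/t . \tag{2.7}$$

## 3. Behavior near the boundary

In this section $n=2$, $m=1$, and $f$ and $c$ are three times continuously differentiable. Let $\bar x$ be a point at which $c=0$ and $\nabla f$ and $\nabla c$ are linearly independent.

Near $\bar x$, let $\nu=\nabla c/\|\nabla c\|$, and let $\tau$ be the unit vector orthogonal to $\nu$ along which $f$ decreases. Define

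$$\gamma(x)=-\nabla f^T\tau>0,\qquad \kappa(x)=\tau^T\nabla^2c\,\tau .$$

We call $\bar x$ an *inflection point* if $\kappa(\bar x)=0$ and $\bar x$ is a limit of boundary points with $\kappa>0$.

The iterates considered below lie in a disc of radius at most one about $\bar x$, on which $\gamma$ and $\|\nabla c\|$ are bounded away from zero. The function $\kappa$ is Lipschitz continuous on this disc. All constants depend only on those two lower bounds and on bounds for the first three derivatives of $f$ and $c$ within distance three of $\bar x$.

### *3.1. Collapse of the radius*

**Lemma 3.1.** *Suppose that $c(x_0)=d\in(0,\mu^4]$, $\mu/2\le y_0\le1$ and $1\le\delta_0\le2$. For small $\mu$, the iteration is unsuccessful, and*

$$15d\le c(x_1)\le42d,\qquad y_1=\mu/c(x_1),\qquad \|\nabla c(x_0)\|\,\delta_1\ge0.9\,c(x_1),\qquad \delta_1=O(d/\mu).$$

*Every trial step $\alpha s_0$ with $\alpha\xi\ge40$ is rejected, and all other trial steps have length $O(d/\mu)$.*

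*Proof.* We first show that the step has a substantial normal component. Let $b=\mu/y-d$ and $\beta=\min(b,\|\nabla c\|)$, so that $\beta\ge\mu/2$. Completing squares gives

$$\mathcal Q(s)=(\nabla f-y\nabla c)^T\Delta x+\tfrac12\Delta x^TH\Delta x+\frac{(J\Delta x-b)^2+(J\Delta x+W\Delta y-b)^2-2b^2}{2W}.$$

The first two terms are $O(1)$ in the trust region. Moreover, $W\le2\mu^3$ and $|W\Delta y|\le2\sqrt W\le\beta/4$.

If $J\Delta x\le\beta/2$, each of the first two squares in the numerator is at least $(b-\beta)^2+\beta^2/16$. For the admissible step $(\beta\nabla c/\|\nabla c\|^2,0)$, both equal $(b-\beta)^2$. Since $\beta^2/W\to\infty$, this contradicts the optimality of $s$. Hence

$$\xi>\frac{\mu}{4d},\qquad |\zeta|\le\frac{2}{\sqrt{dy}}=O(\sqrt\mu\,\xi).$$

Now consider $\alpha s$ for $0<\alpha\le1$, and put $z=\alpha\xi$. We have $t\le\mu^3$, $\mu\xi\to\infty$ and $s^TBs\ge-O(1)$. Thus (2.2) gives

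$$q(\alpha s)=-2\mu z\,(1+o(1)).$$

The relative change in $c$ is $z+O(\alpha^2/d)=z+O(\mu^2z^2)$. The relative change in $y$ is $o(z)$, and the change in $f$ is $O(\alpha)=o(\mu z)$. Since $t_+>0$ at an interior trial point, (2.4) implies that for $z\ge1$,

$$\rho(\alpha s)\le\frac{\ln(1+z)}{z}+o(1).$$

For $1\le z\le40$, the trial point is interior, $t_+=o(1)$, and equality holds.

The function $\ln(1+z)/z$ is decreasing. It exceeds $0.11$ at $z=30$ and is below $0.093$ at $z=40$. Because $\xi\to\infty$, the full step is rejected and halving stops with $15<z<40$. Finally,

$$c(x_1)=d(1+z+o(1)),\qquad \|\nabla c\|\delta_1\ge zd,\qquad \|\alpha s\|_T\le 2z/\xi\le 8zd/\mu .$$

These relations give the remaining assertions. □

### *3.2. Short steps with a large multiplier*

The next lemma describes the iterations that follow the reset. The quantity

$$r=\frac{y\kappa\delta}{2\gamma}$$

compares the decrease predicted from curvature, $\frac12y\kappa\delta^2$, with the decrease $\gamma\delta$ due to the slope.

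**Lemma 3.2.** *Suppose that*

$$0.9\le t\le2.1,\qquad \|\nabla c\|\,\delta\ge0.8\,\mu/y,\qquad \delta\le\mu^{3/2},\qquad 0\le r\le8. \tag{3.1}$$

*Then the following hold for small $\mu$.*

(a) *The step satisfies $\|s\|_T=\delta$, $\tau^T\Delta x\ge\delta/\sqrt2$, $\zeta=O(\delta)$ and $\xi=e/(2t)+O(\delta/\mu)$.*

(b) *If also $\delta\le\kappa$ or $\omega=0$, then $2-t_+=e/2+O(\delta/\mu)$, and*

$$\min\Big(0.4,\frac1{1+r}\Big)-o(1)\ \le\ \rho(s)\ \le\ \frac1{1+r}+O\Big(\frac{\mu e^2}{\delta}\Big)+o(1).$$

*Proof.* Write $\Delta x=s_\tau\tau+s_\nu\nu$, so that $s_\nu=c\xi/\|\nabla c\|$. By (3.1), we have $c=O(\delta)$, $1/y=O(\delta/\mu)=o(1)$ and $H=O(y)$.

The normal component of (2.6), divided by $y\|\nabla c\|$, is

$$(2+\lambda)\xi+\zeta=\frac et+O\Big(\frac\delta\mu\Big),\qquad\text{where}\quad\lambda=\frac{\sigma c}{y\|\nabla c\|^2}\ge0. \tag{3.2}$$

Eliminating $\zeta$ by (2.7) leaves $\xi$ with a coefficient of at least one. Hence $\xi=O(1)$ and $ys_\nu=O(\mu)$.

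The tangential component of (2.6) is therefore

$$(\sigma+\tau^TH\tau)\,s_\tau=\gamma+O(\mu). \tag{3.3}$$

The first factor is nonnegative by (2.1), and $\tau^TH\tau=-y\kappa+O(1)$ with $\kappa\ge0$. Thus $s_\tau>0$ and $\sigma\ge\gamma/(3\delta)$. It follows that $\|s\|_T=\delta$ and, by (2.7), that $\zeta=O(\delta)$.

Equation (3.2) now gives $t|\xi|\le|e|/2+o(1)\le0.55+o(1)$. Consequently,

$$|s_\nu|=\frac{\mu t|\xi|}{y\|\nabla c\|}\le0.7\,\delta .$$

As $\mu t\zeta^2=o(\delta^2)$, we obtain $s_\tau^2\ge\delta^2/2$. Then (3.3) and $r\le8$ give $\sigma=O(1/\delta)$, so that $\lambda=O(1/y)=O(\delta/\mu)$. Substitution in (3.2) completes the proof of (a).

For (b), suppose first that $\delta\le\kappa$. Taylor's theorem gives

$$c\,\omega=\tfrac12\kappa s_\tau^2+O(|s_\nu|\delta+\delta^3)=O(\kappa\delta^2+c\delta).$$

Since $\kappa\delta=O(1/y)=O(c/\mu)$, we have $\omega=O(\delta/\mu)$. This also holds when $\omega=0$. In both cases $\chi=e/(2t)+O(\delta/\mu)$, which proves the formula for $t_+$.

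Let $E=\mu e^2/(2t)$, and write $\simeq$ for equality up to $o(E+\delta)$. The quantities $\mu\delta$ and $\delta^2/\mu$ are negligible in this sense. So is $|e|\delta$, because

$$|e|\delta\le\tfrac12\sqrt{\delta/\mu}\,(\mu e^2+\delta).$$

Hence $s_\nu=O(|e|\delta+\delta^2/\mu)\simeq0$. Also $s_\tau\simeq\delta$, since $0\le\delta-s_\tau\le|s_\nu|+\sqrt{\mu t}\,|\zeta|$. Using $ys_\nu=O(\mu)$ and $y\kappa\delta=O(1)$ in (2.2), (2.3) and (2.5), we find

$$-g^Ts\simeq\gamma\delta+E,\qquad \tfrac12s^TBs\simeq\tfrac12E-r\gamma\delta,\qquad \Delta\mathcal M(s)-g^Ts\simeq2\mu\phi(\chi).$$

Since $\chi\ge-0.03$, we have $0\le2\phi(\chi)\le\chi^2/0.97$. Furthermore, $\mu\chi^2\simeq E/(2t)\le E/1.8$. Thus, up to $o(E+\delta)$,

$$\gamma\delta+0.4E\le-\Delta\mathcal M(s)\le\gamma\delta+E,\qquad (1+r)\gamma\delta+\tfrac12E\le-q(s)\le(1+r)\gamma\delta+E .$$

Division gives the bounds on $\rho$. □

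### *3.3. Stagnation*

**Theorem 3.1.** *Let $f$, $c$ and $\bar x$ be as at the start of this section. There are a neighborhood $U$ of $\bar x$ and constants $a,\mu_0>0$ with the following property. Suppose that $\mu\le\mu_0$, $x_0\in U$ and*

$$d=c(x_0)\in(0,\mu^4],\qquad d^{1/3}\le\kappa(x_0)\le2d^{1/3},\qquad \mu/2\le y_0\le1 .$$

*Then the iterates of Algorithm 2.1, started with any radius $\delta_0\in[1,2]$, satisfy*

$$\|\nabla f(x_j)-y\nabla c(x_j)\|\ge a(1+|y|)\qquad\text{for all }y\in\mathbb R\text{ and all }j\le a\mu d^{-1/3}. \tag{3.4}$$

*In particular, the algorithm does not stop during these iterations. If $\bar x$ is an inflection point, then such an $x_0$ exists for every sufficiently small $d$.*

*Proof.* Put $h=d^{1/3}\le\mu^{4/3}$. Lemma 3.1 describes iteration $0$. Define

$$\delta_*=\frac{2\gamma(x_0)}{\kappa(x_0)\,y_1}=\Theta(h^2/\mu).$$

Then $\delta_1=O(h^3/\mu)\le\delta_*$ and $e_1=1$.

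Choose $K$ so that the estimates of Lemma 3.2 imply

$$|\ln(1+\zeta)|\le K\delta,\qquad |2-t_+-e/2|\le K\delta/(2\mu).$$

We show by induction, for $1\le j\le a\mu/h$, that iterations $1,\dots,j-1$ are successful and that

$$\delta_j\le7\delta_*,\qquad |e_j-2^{1-j}|\le K\delta_j/\mu,\qquad |\ln(y_j/y_1)|\le7K(j-1)\delta_* . \tag{3.5}$$

This is true for $j=1$. Assume it for some $j$. Then $\delta_1\le\delta_j\le2^{j-1}\delta_1$ and

$$\|x_j-x_0\|\le7j\delta_*=O(ah).$$

Fix $a$ so small that this implies $|\kappa(x_j)-\kappa(x_0)|\le h/20$. The ratios $y_j/y_1$, $\gamma(x_j)/\gamma(x_0)$ and $\|\nabla c(x_j)\|/\|\nabla c(x_0)\|$ are all $1+o(1)$. Therefore

$$0.94\,\delta_j/\delta_*\le r_j\le1.06\,\delta_j/\delta_*\le7.42 .$$

Also $\delta_j=O(\mu^{5/3})$ and $\delta_j=o(h)$. Together with (3.5) and Lemma 3.1, these facts verify (3.1) and $\delta_j\le\kappa(x_j)$.

Lemma 3.2 gives $\rho(s_j)\ge1/8.42-o(1)>\frac1{10}$. Iteration $j$ is therefore successful, and $\delta_{j+1}\ge\delta_j$. The last two inequalities in (3.5) follow for $j+1$ from the choice of $K$.

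It remains to bound the radius. If $\delta_j\le3.5\delta_*$, then $\delta_{j+1}\le7\delta_*$. Otherwise $2^{1-j}\le\delta_1/\delta_j=O(h)$, and

$$\frac{\mu e_j^2}{\delta_j}=O\Big(\frac{\mu h^2}{\delta_j}+\frac{\delta_j}{\mu}\Big)=o(1).$$

In this case $r_j\ge3.29$, so $\rho(s_j)\le1/4.29+o(1)<\frac14$ and the radius is unchanged. The induction is complete.

All these iterates lie within $O(h)$ of $x_0$. For $U$ small enough, $\nabla f$ and $\nabla c$ are uniformly independent at them. This gives (3.4), after reducing $a$ if necessary.

Finally, let $\bar x$ be an inflection point. Near $\bar x$ the boundary is an arc, and $\kappa$ takes every small positive value on the part of this arc in $U$. Start from a point of the arc with $\kappa=3h/2$, and move a distance $O(d)$ along the normal until $c=d$. This changes $\kappa$ by $O(d)=o(h)$. □

By (3.4), neither a better multiplier estimate nor a termination test scaled by $1+|y|$ would end the slow phase.

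## 4. Exponential lower bounds

We now show that the algorithm can enter this state from a point well inside the feasible region. Throughout this section,

$$d=\exp\big(-9/(5\mu)\big),\qquad h=d^{1/3}.$$

### *4.1. A fixed nondegenerate problem*

**Lemma 4.1.** *Let $f(x)=\frac12\|x-p\|^2$ with $\|p\|\ge4$, and put $\hat x=-p/\|p\|$. Let $c$ be smooth, with $0<c(\hat x)\le1$ and $\nabla c(\hat x)^Tp<0$. Let $x'=x'(\mu)$ satisfy $x'\to0$ and $c(x')=d$.*

*For small $\mu$ there is a point $x_0=\hat x+o(1)$ such that the first iteration from $(x_0,\pi(x_0))$ is successful and gives $x_1=x'$, $\mu/2\le y_1\le1$ and $1\le\delta_1\le2$.*

*Proof.* Let $D$ be a closed disc about $\hat x$, of radius at most one, on which $c>0$. For $x\in D$ and $y=\pi(x)$,

$$T^{-1/2}g=(x-p,\,0)+O(\mu),\qquad T^{-1/2}BT^{-1/2}=I+O(\sqrt\mu).$$

The subproblem is therefore uniformly strongly convex in the scaled variables. Its solution is continuous in $x$, and

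$$\Delta x(x)=\frac{p-x}{\|p-x\|}+o(1)\qquad\text{uniformly on }D.$$

The map $x\mapsto-(p-x)/\|p-x\|$ fixes $\hat x$ and has Lipschitz constant at most $\frac14$ on $D$. Hence $x\mapsto x'-\Delta x(x)$ maps $D$ into itself for small $\mu$. Brouwer's theorem gives a fixed point $x_0$. It satisfies $x_0+\Delta x=x'$ and $\|x_0-\hat x\|\le\frac14\|x_0-\hat x\|+o(1)$.

At $x_0$ we have $t=1$, and $\xi$ tends to a negative limit. By (2.7), $0<\zeta=O(1)$, which gives the bounds on $y_1$. Finally, (2.2) and (2.4) yield

$$\rho(s)=\frac{\|p\|+\frac12-2\mu\ln(1/d)}{\|p\|+1}+o(1)=\frac{\|p\|-3.1}{\|p\|+1}+o(1)\ge0.18-o(1).$$

The iteration is therefore successful. □

**Theorem 4.1.** *For every sufficiently small $\mu$ there is a point $x_0=(-1,0)+o(1)$, with $c(x_0)=1+o(1)$, such that Algorithm 2.1 applied to (1.1) from $(x_0,\pi(x_0))$ takes at least $\exp(1/(2\mu))$ iterations.*

*Proof.* At $\bar x=0$, the gradients $\nabla f=(-4,0)$ and $\nabla c=(0,1)$ are independent. Moreover, $\kappa(u,w)=-6u/(1+9u^4)$. The point

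$$x'=(-h/4,\ d-h^3/64) \tag{4.1}$$

therefore satisfies $c(x')=d$ and $h<\kappa(x')<2h$.

Lemma 4.1 applies with $p=(4,0)$, since $c(\hat x)=1$ and $\nabla c(\hat x)=(-3,1)$. After the first iteration, the hypotheses of Theorem 3.1 hold. The algorithm then performs at least $a\mu\exp(3/(5\mu))$ further iterations, which exceeds $\exp(1/(2\mu))$ for small $\mu$. □

### *4.2. The outer iteration*

Theorem 4.1 leaves open whether reducing $\mu$ gradually always avoids the difficulty. Consider the complete method [5, Algorithm 1.1] with the test function $\|F^\mu\|_\infty$. It runs Algorithm 2.1 for $\mu^{(1)}>\mu^{(2)}>\cdots$, starting each run where the previous one ended. It stops when $\|F^0\|_\infty\le\mathit{tol}$.

**Theorem 4.2.** *There is a fixed $C^\infty$ problem, with the same feasible region and global minimizer as (1.1), that has the following property. For every prescribed strictly decreasing sequence $\mu^{(k)}\to0$ and every sufficiently large $k$, there is a starting point with $c(x_0)=1$ from which the complete method takes at least $\exp(1/(2\mu^{(k)}))$ inner iterations whenever $\mathit{tol}\le\mu^{(k)}$.*

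*Proof.* Let $\hat x=(-1,0)$. Use a smooth cutoff to alter (1.1) inside the disc of radius $\frac14$ about $\hat x$, so that near $\hat x$,

$$c(x)=1,\qquad f(x)=\tfrac{25}2-\tfrac12\|x-\hat x\|^2 .$$

On this disc, both the old and the new constraint are positive, and both objectives exceed the optimal value $5$. The feasible region and the global minimizer are therefore unchanged.

Put $\mu=\mu^{(k)}$, $t=\min(3,\,2\mu^{(k-1)}/\mu)\in(2,3]$ and $y_0=t\mu$. With $x'$ from (4.1), consider the equation

$$\frac{\|x'-\hat x\|^2}{\sigma^2}+\frac{\mu(t-1)^2}{t(1+\sigma)^2}=1. \tag{4.2}$$

At $\sigma=1$ its left side is at least $1+\mu/8-O(h)$. At $\sigma=1+\mu/2$ it is at most $1-2\mu/3+o(\mu)$. Choose a root $\sigma$ between these values, and set

$$x_0=\hat x+(1-1/\sigma)(x'-\hat x).$$

Then $\|x_0-\hat x\|\le\mu$.

For any parameter $\mu'$, we have $F^{\mu'}(x_0,y_0)=(\hat x-x_0,\ y_0-\mu')$. Every run with $\mu'\ge\mu^{(k-1)}$ therefore ends without a step. Since $y_0>2\mu$, the point passes neither the inner test for $\mu$ nor the final test.

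At this point $J=0$ and $H=-I$. By (4.2), the step

$$\Delta x=\frac{x'-\hat x}{\sigma},\qquad \zeta=\frac{1-t}{t(1+\sigma)}$$

satisfies (2.1) with $\delta=1$ and $B+\sigma T\succ0$. It is thus the unique trust-region step, and it leads to $x'$.

We have $q(s)=-\frac12+o(1)$ and $\Delta\mathcal M(s)=-4.5+3.6+o(1)$, so the iteration is successful. Also $\mu\le y_1\le3\mu$ and $1\le\delta_1\le2$. Theorem 3.1 now applies as before, and (3.4) excludes both termination tests. □

### *4.3. Convex problems*

Convexity and bounds on finitely many derivatives do not give a polynomial bound either. The next example is a small perturbation of a strictly convex quadratic program with one bound constraint.

**Theorem 4.3.** *Fix an integer $k\ge3$, and suppose that step 2 always takes the largest permitted radius. For every sufficiently small $\mu$ there is a convex $C^\infty$ function $\Gamma$, depending on $\mu$, with the following properties.*

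(a) *It vanishes for $u\le0$, and its derivatives of orders $1,\dots,k$ are uniformly $o(1)$.*

(b) *Algorithm 2.1 takes at least $\exp(1/(k\mu))$ iterations on the problem*

$$\text{minimize}\ \ \tfrac12(u-4)^2+\tfrac12(w+3)^2\qquad\text{subject to}\quad w-\Gamma(u)\ge0,$$

*from a point $x_0=(-\frac45,\frac35)+o(1)$ with $y_0=\pi(x_0)$.*

*Proof.* Put $\vartheta=d^{1/(k+1)}$, and begin with $\Gamma\equiv0$. Lemma 4.1, with $p=(4,-3)$, gives a first step that ends at $x'=(0,d)$. Renumber the iterates so that this point is $x_0$. Lemma 3.1 then gives $t_1=1$ and $\delta_1=O(d/\mu)<\vartheta$.

We construct $\Gamma$ from left to right during iterations $1\le j\le\mu^2/\vartheta$. Assume inductively that

- iterations $1,\dots,j-1$ were successful and $\delta_j<2\vartheta$;
- the first $k$ derivatives of $\Gamma$ are bounded by $\sqrt\vartheta$;
- $\Gamma$ is affine near the abscissa $u_j$ of $x_j$ and to its right; and
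- (3.1) holds at $x_j$, with $r=0$.

These assumptions hold for $j=1$. By Lemma 3.2, the step increases $u$ by some $\ell\ge\delta_j/2$. For the current $\Gamma$ we have $\omega=0$ and $\rho(s_j)\ge0.4-o(1)$. If $\delta_j<\vartheta$, leave $\Gamma$ unchanged. The step is then accepted and the radius doubles.

If $\delta_j\ge\vartheta$, use a fixed smooth function $\psi\ge0$ with compact support in $(0,1)$ and $\int_0^1(1-z)\psi(z)\,dz=1$. Keep $\Gamma$ unchanged to the left of $u_j$, and add

$$b\,\ell^{-2}\,\psi\big((u-u_j)/\ell\big),\qquad b\ge0,$$

to $\Gamma''$. This preserves convexity and does not alter $s_j$. It lowers the constraint value at the trial point by exactly $b$.

As $b$ increases to $c(x_j)(1+\xi)=O(d)$, the ratio $\rho(s_j)$ varies continuously and tends to $-\infty$. Choose $b$ so that $\rho(s_j)=\frac15$. The step is accepted and the radius is unchanged.

We now verify the remaining assumptions for $j+1$. The added terms have disjoint supports. Hence $\Gamma^{(i)}=O(d/\vartheta^i)=O(\vartheta)$ for $2\le i\le k$, and $\Gamma'=O(jd/\vartheta)=O(\vartheta)$.

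The steps since iteration $1$ have total length at most $2\mu^2$, so $f$ and $\ln y$ have changed by $O(\mu^2)$. As the radius has not decreased, the second condition in (3.1) persists. Next,

$$\mathcal M=f+\mu(t-2\ln t)+\mu\ln y+\text{constant}.$$

The decrease of $\mathcal M$ gives $t_{j+1}-2\ln t_{j+1}\le1+O(\mu)$, and thus $t_{j+1}\ge0.9$. Increasing $b$ only lowers $t_{j+1}$, so Lemma 3.2 gives $t_{j+1}\le1+t_j/2+o(1)\le2.1$. The induction is complete.

It remains to check that the two steps computed with $\Gamma\equiv0$ are unaffected. The first modification follows a step with radius at least $\vartheta/2$. Hence $\Gamma=0$ for $u\le\vartheta/5$, and the step to $x'$ is unchanged. In the next line search, Lemma 3.1 applies to the final $\Gamma$. It shows that each trial point is either rejected for both functions or lies within $O(d/\mu)$ of $x'$, where they agree.

All the constructed iterates lie within $O(\mu^2)$ of the origin, where $\gamma=4+o(1)$. The algorithm therefore performs at least $\mu^2/\vartheta$ iterations. For small $\mu$, this exceeds $\exp(1/(k\mu))$ because $1.8/(k+1)>1/k$. □

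## 5. Upper bounds

Now let $n$ and $m$ be arbitrary, and let $f$ and $c$ be twice continuously differentiable. We make the following assumption.

**(A)** The starting point satisfies $\mathcal M(v_0)\le M_0$, where $M_0$ is independent of $\mu$. For all $\mu\in(0,1]$, the strictly feasible points with $f-\mu\sum_i\ln c_i\le M_0$ lie in one compact set $X$.

Constants in this section may depend on the problem and on $M_0$. Problem (1.1) satisfies (A), and the starting points of Theorem 4.1 are covered by $M_0=13$.

**Lemma 5.1.** *Let $G=\|T^{-1/2}g\|>0$. Suppose that $\|T^{-1/2}BT^{-1/2}\|\le L$, and that $|\Delta\mathcal M(s')-g^Ts'|\le L\|s'\|_T^2$ whenever $\|s'\|_T\le\varrho$. Then the trust-region step satisfies*

$$-g^Ts\ge\tfrac12G\min\big(\delta,\,G/(2L)\big),$$

*and $\|s\|_T=\delta$ if $\delta<G/L$. Moreover, $\rho(\alpha s)\ge\frac12$ whenever $0<\alpha\le1$ and*

$$\|\alpha s\|_T\le\min\big(\varrho,\,|g^Ts|/(3L\delta)\big).$$

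*Proof.* From (2.1), we have $G^2\le(L+\sigma)(-g^Ts)$ and $\sigma\le L+G/\delta$. These give the first bound. If $\sigma=0$, then $\|s\|_T\ge G/L$, which proves the second assertion.

For the last assertion, put $\ell=\|\alpha s\|_T$ and $A=\alpha|g^Ts|$. Then $A\ge\ell|g^Ts|/\delta\ge3L\ell^2$, and

$$\rho(\alpha s)\ge\frac{A-L\ell^2}{A+L\ell^2/2}\ge\frac47 . \qquad\square$$

**Theorem 5.1.** *Under* (A), *Algorithm 2.1 stops within $\exp(O(1/\mu))$ iterations, and $|\ln\delta_j|=O(1/\mu)$ throughout. Both assertions remain true if additional resets $y\leftarrow\pi(x)$ are made between iterations.*

*Proof.* Resets do not increase $\mathcal M$. Hence all iterates, and all accepted trial points, satisfy $\mathcal M\le M_0$ and $x\in X$. Each term of $\mathcal M$ is bounded below at these points, and is therefore also bounded above. It follows that $|\ln c_i|$, $|\ln t_i|$ and $|\ln y_i|$ are $O(1/\mu)$.

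The $T$-norms of accepted steps, and hence the radii, are thus at most $\exp(O(1/\mu))$. By (2.5), Lemma 5.1 applies with $L$ and $1/\varrho$ at most $\exp(O(1/\mu))$. Writing $g=(g_x,g_y)$, we have

$$\nabla f-J^Ty=g_x-2J^TW^{-1}g_y,\qquad c_iy_i-\mu=y_i(g_y)_i. \tag{5.1}$$

Hence $G\ge\exp(-O(1/\mu))$ until the algorithm stops.

Lemma 5.1 now provides numbers $\theta,\ell_0\in(0,1]$, both at least $\exp(-O(1/\mu))$, such that $|g^Ts|\ge\theta\delta$ and every trial step of length at most $\ell_0$ is accepted. All radii and all backtracked steps therefore have length at least $\ell_0/2$. Each iteration reduces $\mathcal M$ by at least $\theta\ell_0/20$, and the total reduction is $O(1)$. □

Theorems 4.1 and 5.1 show that the worst case for (1.1), over starting points with $\mathcal M(v_0)\le13$, is $\exp(\Theta(1/\mu))$.

In the slow phase of Theorem 3.1, $t$ approaches $2$. This suggests adding the following rule at the end of each iteration.

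**(S)** If $t_i\notin[\frac12,\frac32]$ for some $i$, reset $y\leftarrow\pi(x)$.

Each use of (S) reduces $\mathcal M$ by at least $\mu(\frac12-\ln\frac32)$. For fixed $\mu$ it is therefore used only finitely often. It requires no additional factorization.

**Theorem 5.2.** *Assume* (A), *and suppose that the Mangasarian–Fromovitz condition holds at every feasible point of $X$. If rule* (S) *is used and step 2 always takes the largest permitted radius, then the algorithm stops within $O(\mu^{-5})$ iterations.*

*Proof.* Consider an iteration $j\ge1$, so that every $t_i$ lies in $[\frac12,\frac32]$. Put $P=1+\|\pi\|_1$. The letters $a_0,\dots,a_3$ denote positive constants.

The constraint qualification and compactness give

$$\|J^Tz\|+c^Tz\ge a_0\|z\|_1\qquad\text{for all }z\ge0 .$$

Take $z=2\pi-y$, which lies between $\pi/2$ and $3\pi/2$. Then $G\ge\|g_x\|\ge a_0P/2-O(1)$. Thus $G\ge a_0P/4$ once $P$ exceeds a fixed constant.

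For smaller $P$, we have $\|W^{-1/2}\|=O(\mu^{-1/2})$. The termination test can fail only through $\|\nabla f-J^Ty\|_\infty>\mu$, so (5.1) bounds $G$ below by a multiple of $\mu^{3/2}$. In both cases,

$$G\ge a_1\mu^{3/2}P .$$

For $\|s\|_T\le1$, we have $\chi_i=O(P\|s\|_T/\mu)$, $\omega_i=O(P\|s\|_T^2/\mu)$ and $\zeta_i=O(\|s\|_T/\sqrt\mu)$. By (2.3) and (2.5), Lemma 5.1 applies with $L=\Theta(P^2/\mu)$ and $\varrho=\Theta(\mu/P)$. Set $R=a_2\mu^{5/2}/P$, with $a_2$ so small that $4R\le\min(\varrho,G/(6L))$ and that steps of length $4R$ have $|\chi_i|\le\frac12$. Lemma 5.1 then has two consequences.

(i) If $\delta\le4R$, the iteration is successful and the radius doubles.

(ii) A successful iteration with $\delta\ge R$ reduces $\mathcal M$ by at least $GR/20\ge a_3\mu^4$.

Call an iteration *productive* if it reduces $\mathcal M$ by at least $a_3\mu^4$. There are $O(\mu^{-4})$ productive iterations.

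If iteration $j$ is successful but not productive, then $\delta_j<R_j$. The radius doubles and $P$ at most doubles, so $\delta_{j+1}<4R_{j+1}$. By (i), the next iteration is also successful.

A run of unproductive iterations therefore consists of unsuccessful iterations, each of which at least halves the radius, followed by iterations that double it. Since $|\ln\delta_j|=O(1/\mu)$ by Theorem 5.1, each run has length $O(1/\mu)$. The result follows. □

## 6. Summary

The convergence theorems of Gertz and Gill cannot be strengthened to a subexponential bound in $1/\mu$. With the published constants and exact steps, the worst-case count under (A) is $\exp(\Theta(1/\mu))$, and it is attained on a fixed nondegenerate problem in two variables. Exponential counts persist for smooth convex problems that depend on $\mu$, and for every prescribed sequence of barrier parameters.

Resetting the multipliers whenever they stray from $\mu/c$ gives a polynomial bound, under a constraint qualification and with full radius expansion. We do not claim that the exponent $5$ in this bound is sharp. Nor have we analyzed the particular inexact steps returned by the subproblem solver of [5].
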